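# Distribution-Preserving Imputation With Minimax-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The F3I algorithm of Bordoloi, Réda, Bej and Wolkenhauer learns nearest-neighbor weights so that imputed points are likely under the kernel density of the complete data. For Gaussian data, its regret after $t$ rounds is bounded by $\mathcal O(\sqrt t+(F+\ln N)t/h)$, with $N$ samples, $F$ features and bandwidth $h$. Whether the linear term can be removed was left open. First, we give a variant with regret $\mathcal O((F+\ln N)t/(nh))$ in the same model, where $n$ is the smallest number of observed values of a feature. It does not need to know the missingness mechanism. Second, we obtain a dimension-free bound for arbitrary bounded data, even when no sample is complete, and we prove a matching lower bound. Finally, we show that no learner has regret $o(t)$, even in the Gaussian model. The upper bounds extend to joint training with a downstream task.

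## 1 Introduction

Incomplete data sets are usually filled in before a model is trained, and this step can change the distribution that the model sees. An imputer cannot measure that change directly, because the complete data are hidden. It has to optimize an estimate of its objective, and its guarantees depend on the quality of that estimate.

The estimate must also account for the reason why values are absent [2]. The mask may be independent of the data (missing completely at random, MCAR), depend only on observed values (missing at random, MAR), or depend on the hidden values too (missing not at random, MNAR). We determine how much a weighted nearest-neighbor imputer must lose by not seeing the complete data.

## 2 Related work

Our starting point is F3I [1], which refines a $K$-nearest-neighbor imputation [3] by learning the weights of the neighbors with AdaHedge [4]. For independent Gaussian entries of variance $\sigma^2$ and three missingness mechanisms, Theorem 4.4 of [1] states that, with probability $1-1/N$,
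$$\mathcal R(t)\le C^{\rm AH}\sqrt t+H^{\rm miss}\,t/h,\qquad H^{\rm miss}\asymp\sigma^2F+\ln N. \tag{1}$$
Its authors raise the problem of removing the second term. We know of no later improvement of (1), and of no lower bound.

Recent guarantees for distributional imputation concern the population law. Pashmchi et al. [5] analyze a nearest-neighbor sampler, Basteri et al. [6] fit the observed marginals under MCAR, and Zou et al. [7] obtain nearly minimax density estimates under MAR. Their rates deteriorate with the dimension, and the joint-law guarantees in [6, 7] require complete samples to occur. They do not bound the regret in (1).

Two earlier ideas enter our proofs. Strong convexity makes the cost of a gradient error quadratic, as in van der Hoeven et al. [8]. Inverse probability weighting [9] can be applied to each factor of a product, as Goel et al. [10] do for Ising models. Our estimator in Example 1 is their construction applied to the Gaussian kernel. We bound its error in maximum mean discrepancy [11] and extend it to dependent masks and unknown missingness rates.

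### 2.1 Contributions

Section 3 introduces Corrected F3I (C-F3I). It keeps the imputation model of F3I, and changes the density estimate and the weight update. Section 4 proves the new results in the table below. There, $\sigma$ is constant, $S$ bounds the squared norms, $q$ is a lower bound on known observation probabilities, and $\kappa\le1$ is defined in (4). The confidence level is $1-1/N$.

| Data | Learner | Regret | Reference |
|---|---|---|---|
| Gaussian | F3I | $\mathcal O(\sqrt t+(F+\ln N)t/h)$ | [1] |
| Gaussian | C-F3I | $\mathcal O(\kappa(F+\ln N)t/(nh))$ | Theorem 4.2 |
| Gaussian | any | $\Omega(t)$ in the worst case | Theorem 4.5 |
| bounded | F3I | $\Theta(\kappa St/h)$ in the worst case, as $t\to\infty$ | Corollary 4.1, Theorem 4.4 |
| bounded | C-F3I | $\Theta(\kappa St\ln N/(qNh))$, minimax | Theorems 4.3 and 4.4 |

At a fixed missingness rate, $n$ is proportional to $N$, so the linear term of (1) improves by a factor of order at least $N$. Section 5 treats downstream tasks.

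### 2.2 Notation

The complete matrix $X^\star\in\mathbb R^{N\times F}$ has rows $x_i^\star$, and $X$ is its observed part, with entries $x_i^f$. The set of features observed in row $i$ is $O_i$. Feature $f$ is observed $n_f$ times, and $n=\min_f n_f$. The simplex of $\mathbb R^K$ is $\triangle_K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\phi(y)$ be the function $x\mapsto\exp(-\|x-y\|^2/(4h))$, and let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel. We have $\|\phi(x)\|_{\mathcal H}=1$ and, since $1-e^{-u}\le u$,
$$\|\phi(x)-\phi(y)\|_{\mathcal H}^2\le\frac{\|x-y\|^2}{2h}. \tag{2}$$
Hence every $g\in\mathcal H$ satisfies $|g(x)|\le\|g\|_{\mathcal H}$ and $\|\nabla g(x)\|\le\|g\|_{\mathcal H}/\sqrt{2h}$.

## 3 The Corrected F3I (C-F3I) algorithm

We first recall the protocol of [1]. The initial matrix $Z=X^0$, with rows $z_j$, replaces each missing entry by the mean of that feature over the $K\ge2$ nearest rows in which it is observed. For a current row $x_i$ and $\alpha\in\triangle_K$, the row $x_i(\alpha)$ keeps the observed coordinates. It takes the others from $\sum_k\alpha_kz_{j_k}$, where $z_{j_1},\dots,z_{j_K}$ are the rows of $Z$ nearest to $x_i$, in order of Chebyshev distance.

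In round $s$, a *learner* chooses $\alpha^s\in\triangle_K$ using $X$ and its own randomness. The iterate $X^s$ has rows $x_i^{s-1}(\alpha^s)$. With $D_\star=\frac1N\sum_j\phi(x_j^\star)$, the gain at an iterate $X'$ and the regret are
$$G_\star(\alpha,X')=\frac1N\sum_{i\le N}\ln\frac{D_\star(x'_i(\alpha))}{D_\star(x'_i)}-\eta\|\alpha\|^2,$$
$$\mathcal R(t)=\max_{\alpha\in\triangle_K}\sum_{s\le t}\big[G_\star(\alpha,X^{s-1})-G_\star(\alpha^s,X^{s-1})\big], \tag{3}$$
where $\eta\ge0$. The normalizing constant of the kernel cancels in $G_\star$. Moving the maximum inside the sum defines the *dynamic* regret $\mathcal R^{\rm dyn}(t)\ge\mathcal R(t)$.

We omit the stopping rule of F3I. Our upper bounds hold for all $t$ simultaneously, and therefore at any stopping time.

### 3.1 Theoretical assumptions

**Assumption 3.1** (Bounded rows). We have $n\ge K$, and the rows of $X^\star$ and $Z$ lie in a ball of squared radius $S\le h/2$.

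The effect of regularization is measured by
$$\kappa=\Big(1+\frac{8\eta h}{KS}\Big)^{-1}\le1. \tag{4}$$
For random data or masks, Assumption 3.1 is an event. An upper bound holds "with probability $1-\delta$" if the probability that the assumption holds and the bound fails is at most $\delta$.

In [1], $S=1$ and the cubic inequality that defines the bandwidth forces $h>N^{2/3}/2$. Our condition on $h$ is thus weaker once $N\ge8$. The norm bound of [1] ignores hidden entries, a difference that Remark B.1 handles.

The first of our two models is that of [1].

**Assumption 3.2** (Gaussian model). The rows $x_i^\star$ are i.i.d. $\mathcal N(\mu,\sigma^2I)$. Given $X^\star$, entries are masked independently by one of three mechanisms.

- MCAR: the masking probability is constant.
- MAR: some features are always observed, and the masking probabilities in a row depend only on that row's values of those features.
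- MNAR (Gaussian self-masking [12]): a value $x$ of feature $f$ is masked with probability $p_f\exp(-(x-\mu_f)^2/\sigma^2)$, where $p_f\in(0,1)$.

The learner knows neither $\mu$, $\sigma$, nor the mechanism.

The second model places no distribution on the data.

**Assumption 3.3** (Arbitrary data). The matrix $X^\star$ is fixed, with $\|x_i^\star\|^2\le S$, and the ball in Assumption 3.1 is centered at $0$. The sets $O_i$ are independent. Write $\pi_{i,A}=\mathbb P(A\subseteq O_i)$. There are $q\in(0,1]$ and $d\in\{0,1,\dots,\infty\}$ such that, for every $i$ and every set $A$ of features,
$$\text{either}\quad\pi_{i,A}\ge q^{|A|},\qquad\text{or}\quad\pi_{i,A}=0\ \text{ and }\ |A|>d.$$
The learner can compute $\pi_{i,A}$ for $A\subseteq O_i$.

**Example 1** (Known probabilities). Entries are observed independently, with probabilities $q_i^f\ge q$ that are known at the observed entries. They may depend on the values themselves. Here $d=\infty$.

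**Example 2** (Unknown probabilities). A known, possibly empty, set $\mathcal F_o$ of features is always observed. The other $F'$ entries of row $i$ are masked independently at a common rate, which is an arbitrary unknown function of the *complete* row. Condition on the numbers $d_i$ of these entries that are observed. With $r=|A\setminus\mathcal F_o|$,
$$\pi_{i,A}=\binom{d_i}{r}\Big/\binom{F'}{r},$$
which does not involve the rate. For $1\le r\le d_i$ we have $d_i(d_i-1)\cdots(d_i-r+1)\ge(d_i!)^{r/d_i}\ge(d_i/e)^r$. So if $d=\min_id_i\ge1$, Assumption 3.3 holds conditionally with $q=d/(eF')$.

### 3.2 A corrected objective function

F3I estimates $D_\star$ by $D_0=\frac1N\sum_j\phi(z_j)$, which treats imputed entries as data. We use only observed entries.

**Gaussian model.** Let $\hat\mu_f$ be the observed mean of feature $f$, and set
$$\hat M_1=\frac{\sqrt{\pi/2}}F\sum_f\frac1{n_f}\sum_{i:f\in O_i}|x_i^f-\hat\mu_f|,\qquad \hat M_2=\frac1F\sum_f\frac1{n_f}\sum_{i:f\in O_i}(x_i^f-\hat\mu_f)^2.$$
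Self-masking biases both moments. The two biases cancel in
$$\hat\sigma=\tfrac12\Big[(1+\sqrt3)\hat M_1-\sqrt{\big((1+\sqrt3)^2\hat M_1^2-4\sqrt3\,\hat M_2\big)_+}\Big],$$
so one formula serves for all three mechanisms. With $\zeta\sim\mathcal N(0,I)$, we take $\hat D=\mathbb E_\zeta\,\phi(\hat\mu+\hat\sigma\zeta)$, that is,
$$\hat D(x)=\Big(1+\frac{\hat\sigma^2}{2h}\Big)^{-F/2}\exp\Big(-\frac{\|x-\hat\mu\|^2}{4h+2\hat\sigma^2}\Big). \tag{5}$$

**Arbitrary data.** Write $\gamma(u)=e^{-u^2/(4h)}$. The kernel is a product over features, so $\phi(x_i^\star)=\sum_Av_{i,A}$, where
$$v_{i,A}(x)=\prod_{f\in A}\big[\gamma(x^f-x_i^{\star f})-\gamma(x^f)\big]\prod_{f\notin A}\gamma(x^f).$$
The term $v_{i,A}$ is known whenever $A\subseteq O_i$. We take
$$\hat D=\frac1N\sum_{i\le N}\ \sum_{A\subseteq O_i}\frac{v_{i,A}}{\pi_{i,A}}. \tag{6}$$
In Example 1 the inner sum factorizes, and one evaluation costs $\mathcal O(NF)$, as for $D_0$. In Example 2 it reduces to elementary symmetric polynomials and costs $\mathcal O(NF^2)$.

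Since (6) can be negative, we extend the logarithm linearly: $\psi(u)=\ln u$ for $u\ge1/e$, and $\psi(u)=eu-2$ otherwise. Our objective is
$$\hat G(\alpha,X')=\frac1N\sum_{i\le N}\psi\big(\hat D(x'_i(\alpha))\big)-\eta\|\alpha\|^2.$$
The next proposition, proved in Appendix A, shows that the error in $\hat D$ costs only its square.

**Proposition 3.4** (Quadratic cost of a density error). Under Assumption 3.1, for every $\hat D\in\mathcal H$, every iterate $X'$ and all $\alpha,\alpha'\in\triangle_K$,
$$G_\star(\alpha,X')-G_\star(\alpha',X')\le\langle\nabla\hat G(\alpha',X'),\alpha-\alpha'\rangle+44\kappa\|\hat D-D_\star\|_{\mathcal H}^2.$$

### 3.3 A procedure to choose the weights

> **Algorithm 1** (C-F3I).
> 1. Compute $Z=X^0$, and compute $\hat D$ by (5) or (6).
> 2. For $s=1,2,\dots$, choose a stationary point $\alpha^s$ of $\hat G(\cdot,X^{s-1})$, meaning that $\langle\nabla\hat G(\alpha^s,X^{s-1}),\alpha-\alpha^s\rangle\le0$ for all $\alpha\in\triangle_K$. Then set $x_i^s=x_i^{s-1}(\alpha^s)$ for all $i$.

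Any local maximizer is stationary, and $\hat G$ need not be concave. Summing Proposition 3.4 over the rounds gives
$$\mathcal R^{\rm dyn}(t)\le44\kappa\|\hat D-D_\star\|_{\mathcal H}^2\,t. \tag{7}$$
Stationarity up to a tolerance $\varepsilon$ adds $\varepsilon t$.

One may instead keep the update of F3I, which uses one gradient per round. AdaHedge has regret at most $C^{\rm AH}\sqrt t$ on bounded linear gains, where $C^{\rm AH}$ depends only on their range and on $K$ [4]. Proposition 3.4 then gives
$$\mathcal R(t)\le C^{\rm AH}\sqrt t+44\kappa\|\hat D-D_\star\|_{\mathcal H}^2\,t. \tag{8}$$
Our improvement of the linear term therefore holds with either update.

## 4 Theoretical guarantees of C-F3I

Our analysis first sharpens the guarantee for F3I itself.

**Corollary 4.1** (Upper bound for F3I). Under Assumption 3.1 alone, and for any mask, F3I satisfies
$$\mathcal R(t)\le C^{\rm AH}\sqrt t+\frac{22\kappa t}{Nh}\sum_{i\le N}\|z_i-x_i^\star\|^2\le C^{\rm AH}\sqrt t+88\kappa\frac Sht.$$

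*Proof.* We have $D_0\ge1/e$ at every candidate row (Appendix A). So the gradients used by F3I are those of $\hat G$ with $\hat D=D_0$. Apply (8), convexity of the squared norm, and (2). ∎

The corrected density makes the linear term decrease with the sample size.

**Theorem 4.2** (High-probability bound in the Gaussian model). Under Assumptions 3.1 and 3.2, C-F3I with (5) satisfies, with probability $1-\delta$ and for all $t\ge1$,
$$\mathcal R(t)\le\mathcal R^{\rm dyn}(t)\le C\kappa\,\frac{\sigma^2\big(F+\ln(2/\delta)\big)}{nh}\,t.$$

For $\delta=1/N$ and $\sigma\le1$, this replaces the whole right side of (1) by $C\kappa H^{\rm miss}t/(nh)$. The proof, in Appendix B, bounds $\|\hat D-D_\star\|_{\mathcal H}$ and applies (7).

**Theorem 4.3** (High-probability bound for arbitrary data). Under Assumptions 3.1 and 3.3, let $h\ge2S/q^2$ and $\ln(2/\delta)\le qN$. Then C-F3I with (6) satisfies, with probability $1-\delta$ and for all $t\ge1$,
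$$\mathcal R(t)\le\mathcal R^{\rm dyn}(t)\le C\kappa\,\frac Sh\left(\frac{\ln(2/\delta)}{qN}+\frac{(S/h)^d}{(d+1)!}\right)t.$$
The last term is zero if $d=\infty$.

The proof is in Appendix C. The bound does not depend on $F$, although a row may be complete with probability only $q^F$. In Example 2, the last term in the parentheses is at most $1/N$ if $d\ge\log_2N$. At the bandwidth of [1], $d\ge2$ suffices. In these cases, not knowing the MNAR rates costs only a constant factor.

We turn to lower bounds, which are proved in Appendix D.

**Theorem 4.4** (Matching lower bounds). Let $N\ge60K$, $F>N$, $q\le1/2$, $h\ge2S$ and $\eta\ge0$. There are a mechanism as in Example 1 and a finite family of matrices, always satisfying Assumptions 3.1 and 3.3, with the following properties.

(a) Let $\delta\le1/100$ and $\ln(2/\delta)\le qN$. For every learner and every $t\ge1$, some matrix in the family has
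$$\mathbb P\Big(\mathcal R(t)\ge c\kappa\,\frac Sh\,\frac{\ln(2/\delta)}{qN}\,t\Big)>\delta.$$

(b) If $K\ge3$, then on some matrix in the family, F3I has $\liminf_t\mathcal R(t)/t\ge c\kappa S/h$ with probability at least $1/3$.

In the common range of Theorems 4.3 and 4.4, the minimax regret over Example 1 is thus determined up to an absolute constant, jointly in $t,N,q,S,h,K,\eta$ and $\delta$. Part (b) shows that Corollary 4.1 is tight, so F3I had to be modified to reach this rate.

Our last result answers the question of [1] within its own model.

**Theorem 4.5** (The linear term cannot be removed). Fix $N>K$, $\eta>0$, $0<S\le h/2$ and any one of the three mechanisms of Assumption 3.2. There are $F$, $\mu$, $\sigma$, parameters of the mechanism, and $c_0>0$ with the following property. For every learner and every $t\ge1$, with probability at least $1/4$, Assumption 3.1 holds and $\mathcal R(t)\ge c_0t$.

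## 5 Joint training with a downstream task

Let $\ell_{i,s}$ be convex differentiable losses that are known at the start of round $s$. They may come from a classifier that is retrained between rounds. For $\beta\in[0,1]$, define
$$\mathcal G^s_\star(\alpha)=(1-\beta)G_\star(\alpha,X^{s-1})-\frac\beta N\sum_{i\le N}\ell_{i,s}\big(x_i^{s-1}(\alpha)\big).$$
Define $\hat{\mathcal G}^s$ in the same way with $\hat G$ in place of $G_\star$, and let $\alpha^s$ be a stationary point of $\hat{\mathcal G}^s$.

**Theorem 5.1** (Bound on the joint regret). Under the hypotheses of Theorem 4.2 or 4.3, with probability $1-\delta$ and for all $t$, the sum $\sum_{s\le t}[\max_\alpha\mathcal G_\star^s(\alpha)-\mathcal G_\star^s(\alpha^s)]$ is at most $1-\beta$ times the bound of that theorem.

*Proof.* The map $\alpha\mapsto x_i^{s-1}(\alpha)$ is affine, so the loss term of $\mathcal G_\star^s$ is concave and lies below its tangent at $\alpha^s$. Adding $1-\beta$ times Proposition 3.4 gives
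$$\mathcal G_\star^s(\alpha)-\mathcal G_\star^s(\alpha^s)\le\langle\nabla\hat{\mathcal G}^s(\alpha^s),\alpha-\alpha^s\rangle+44(1-\beta)\kappa\|\hat D-D_\star\|_{\mathcal H}^2.$$
The inner product is nonpositive, and Appendices B and C bound the norm. ∎

This improves Theorem 5.1 of [1] by the same factor as before. It needs neither Lipschitz gradients nor the gradient-surgery conditions assumed there.

## 6 Limitations

First, as in [1], $h$ is at least of the order of the squared radius of the data. A small regret therefore concerns a smoothed density, and does not mean that fine structure is recovered. Second, the matching lower bound is for arbitrary data with $F>N$. In the Gaussian model we prove that a linear term is necessary, but we do not determine its best coefficient. Third, the constants are not optimized, and we report no experiments.

## 7 Discussion

The linear term in (1) has two sources. One is the bias from treating imputed entries as observations, and a corrected density removes it. The other is uncertainty about the hidden entries. Further rounds reveal no new entries, so this part is paid in every round, and its worst-case size is $\kappa S\ln(2/\delta)/(qNh)$. It remains open how the regret behaves when $h$ is much smaller than $S$, where the objective need not be concave.

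## References

[1] R. Bordoloi, C. Réda, S. Bej, O. Wolkenhauer. Handling missing data in downstream tasks with distribution-preserving guarantees. arXiv:2501.13786, 2025.

[2] D. B. Rubin. Inference and missing data. *Biometrika* 63, 1976.

[3] O. Troyanskaya et al. Missing value estimation methods for DNA microarrays. *Bioinformatics* 17, 2001.

[4] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.

[5] P. Pashmchi, J. Benoit, M. Kanagawa. kNNSampler: stochastic imputations for recovering missing value distributions. arXiv:2509.08366, 2025.

[6] A. Basteri, C. Ciliberto, A. Rudi. Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767, 2026.

[7] Y. Zou, H. Hu, G. Kremling, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

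[8] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

[9] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.

[10] S. Goel, D. M. Kane, A. R. Klivans. Learning Ising models with independent failures. arXiv:1902.04728, 2019.

[11] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

[12] M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*, 2020.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

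[16] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.

## Appendix A. Properties of the objective function

The proofs use no lemma from [1]. The standard inequalities (T1)–(T5) are stated in Appendix E.

*Proof of Proposition 3.4.* Let $o$ be the center in Assumption 3.1, and let $B$ be the ball of center $o$ and radius $\sqrt h$. A candidate $x'_i(\alpha)$ takes some coordinates from $x_i^\star$ and the others from a convex combination of rows of $Z$. Its squared distance to $o$ is at most $2S\le h$, so it lies in $B$. Kernel values between points of $B$ lie in $[1/e,1]$. In particular, $D_\star\ge1/e$ and $D_0\ge1/e$ on $B$.

Give the row $x_j^\star$ a weight proportional to $\phi(x_j^\star)(x)$, and let $m(x)$ and $V(x)$ be the weighted mean and covariance. Then $m(x)\in B$ and $V(x)\preceq hI$. Differentiation gives
$$\nabla\ln D_\star(x)=\frac{m(x)-x}{2h},\qquad\nabla^2\ln D_\star(x)=-\frac I{2h}+\frac{V(x)}{4h^2}\preceq-\frac I{4h}. \tag{9}$$
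Thus $\|\nabla\ln D_\star\|\le h^{-1/2}$ on $B$.

Let $\epsilon=\|\hat D-D_\star\|_{\mathcal H}$ and $\tilde D=\max(\hat D,1/e)$. On $B$ we have $|\tilde D-D_\star|\le\epsilon$ and
$$\nabla(\psi\circ\hat D)-\nabla\ln D_\star=\frac{\nabla\hat D-\nabla D_\star+(D_\star-\tilde D)\nabla\ln D_\star}{\tilde D}.$$
This vector has norm at most $b=e(1+2^{-1/2})\epsilon/\sqrt h$.

Set $\rho^2=\frac1N\sum_i\|x'_i(\alpha)-x'_i(\alpha')\|^2$. The coordinates of $\alpha-\alpha'$ sum to zero, so each difference is a coordinate projection of $\sum_k(\alpha_k-\alpha_k')(z_{j_k}-o)$. Hence $\rho^2\le KS\|\alpha-\alpha'\|^2$. By (9), Taylor's formula and the Cauchy–Schwarz inequality,
$$\begin{aligned}G_\star(\alpha,X')-G_\star(\alpha',X')&\le\langle\nabla G_\star(\alpha',X'),\alpha-\alpha'\rangle-\frac{\rho^2}{8h}-\eta\|\alpha-\alpha'\|^2\\&\le\langle\nabla\hat G(\alpha',X'),\alpha-\alpha'\rangle+b\rho-\frac{\rho^2}{8h\kappa}.\end{aligned}$$
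The last two terms sum to at most $2h\kappa b^2\le44\kappa\epsilon^2$. ∎

## Appendix B. Regret analysis in the Gaussian model

*Proof of Theorem 4.2.* Let $L=\ln(2/\delta)$ and $\rho^2=(F+L)/(Fn)$. We first show that, with probability $1-\delta/2$,
$$\|\hat\mu-\mu\|^2+F(\hat\sigma-\sigma)^2\le CF\sigma^2\rho^2. \tag{10}$$
The estimators are equivariant under translation and scaling, so for this claim we take $\mu=0$ and $\sigma=1$.

**Law of the observed entries.** Under MCAR and MNAR, condition on the mask. The observed entries are then independent. Those of feature $f$ have law
$$\nu_f=(1+\lambda_f)\,\mathcal N(0,1)-\lambda_f\,\mathcal N(0,1/3).$$
Here $\lambda_f=0$ under MCAR. Under MNAR the density is proportional to $(1-p_fe^{-x^2})e^{-x^2/2}$, which gives $\lambda_f=p_f/(\sqrt3-p_f)<2$. Each $\nu_f$ is symmetric and has density at most three times the standard normal density. It is therefore centered and subgaussian, with an absolute constant.

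Under MAR, the same description holds with $\lambda_f=0$ for the maskable features given the mask. It holds for the always-observed features without conditioning. In that case we apply the concentration bounds below to the two groups separately and add the results.

**Identification of $\sigma$.** Let $\lambda=\frac1F\sum_f\lambda_f$. The population versions of $\hat M_1$ and $\hat M_2$ are
$$M_1=1+(1-3^{-1/2})\lambda,\qquad M_2=1+2\lambda/3.$$
Expanding the product shows that
$$u^2-(1+\sqrt3)M_1u+\sqrt3M_2=(u-1)(u-\sqrt3M_2).$$
For every $\lambda\ge0$, the smaller root is $1=\sigma$ and the discriminant $\Delta$ is at least $(\sqrt3-1)^2$.

**Concentration.** Let $T_0=\|\hat\mu\|^2/F$. Define $T_1,T_2$ like $\hat M_1,\hat M_2$, with $0$ in place of $\hat\mu_f$. Apply (T1) with weights $1/(Fn_f)$, first to the variables $n_f\hat\mu_f^2$, then to the observed $|x_i^f|$ and $(x_i^f)^2$. With probability $1-\delta/2$,
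$$T_0\le C\rho^2,\qquad|T_1-M_1|+|T_2-M_2|\le C(\rho+\rho^2).$$
Moreover, $|\hat M_1-T_1|\le\sqrt{\pi T_0/2}$ and $\hat M_2=T_2-T_0$.

If $\rho\le1$, both moments and the empirical discriminant $\hat\Delta$ have error at most $C\rho$. Since $|\sqrt{\hat\Delta_+}-\sqrt\Delta|\le|\hat\Delta-\Delta|/\sqrt\Delta$, we get $|\hat\sigma-1|\le C\rho$. If $\rho>1$, then $0\le\hat\sigma\le C\hat M_1\le C\sqrt{T_2}\le C\rho$, and the same bound holds. This proves (10).

**The density error.** Return to general $\mu,\sigma$, and let $\bar D=\mathbb E\,\phi(\mu+\sigma\zeta)$. By Jensen's inequality, (2) and (10),
$$\|\hat D-\bar D\|_{\mathcal H}^2\le\frac{\|\hat\mu-\mu\|^2+F(\hat\sigma-\sigma)^2}{2h}\le\frac{C\sigma^2(F+L)}{nh}.$$
Next let $W=\|D_\star-\bar D\|_{\mathcal H}$. Independence of the rows gives
$$\mathbb EW^2\le\frac1N\mathbb E\|\phi(x_1^\star)-\phi(\mu)\|_{\mathcal H}^2\le\frac{\sigma^2F}{2Nh}.$$
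By (2), $W$ is a $\sigma/\sqrt{2Nh}$-Lipschitz function of the $NF$ standardized entries. So (T2) gives $W^2\le C\sigma^2(F+L)/(Nh)$ with probability $1-\delta/2$. Since $n\le N$, the triangle inequality and (7) finish the proof. ∎

**Remark B.1** (The normalization of [1]). Suppose only that the observed parts of the rows, and the rows of $Z$, have squared norm at most $1$, and that $h>N^{2/3}/2$. Summing the squared observed entries gives $\|\hat\mu\|^2+F\hat M_2\le N/n$.

Take $\delta=1/(2N)$ and $n\ge C'N^{1/3}\ln N$, for a large absolute constant $C'$. On the event above, $\rho$ is small, so $\hat M_2\ge\sigma^2/2$ and $\|\hat\mu-\mu\|^2\le F\sigma^2$. Hence $\|\mu\|^2+F\sigma^2\le CN/n$. By (T2) and a union bound, with probability $1-1/(2N)$ all rows satisfy $\|x_i^\star-\mu\|^2\le C\sigma^2(F+\ln N)$. Assumption 3.1 then holds with $S=C(N/n)\ln N\le h/2$.

For such $n$, the bound $\mathcal R^{\rm dyn}(t)\le C\sigma^2(F+\ln N)t/(nh)$ therefore holds with probability $1-1/N$ under the hypotheses of [1] as stated there.

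## Appendix C. Regret analysis for arbitrary data

Put $\tau=S/h\le q^2/2$. The next lemma shows that the $2^F$ terms of the kernel expansion can be bounded as if they were orthogonal.

**Lemma C.1** (A dimension-free norm inequality). For each row $i$, there are weights $w_A\ge0$ with $\sum_{|A|=r}w_A\le\tau^r/r!$ for every $r$, such that for all real coefficients $(c_A)$,
$$\Big\|\sum_Ac_Av_{i,A}\Big\|_{\mathcal H}^2\le2\sum_Ac_A^2w_A.$$

*Proof.* Let $a_f=2-2\gamma(x_i^{\star f})$, so that $\sum_fa_f\le\tau/2$. In the one-dimensional kernel space, the functions $\gamma(\cdot)$ and $\gamma(\cdot-x_i^{\star f})-\gamma(\cdot)$ have Gram matrix
$$\begin{pmatrix}1&-a_f/2\\-a_f/2&a_f\end{pmatrix}\preceq\begin{pmatrix}1+a_f/2&0\\0&3a_f/2\end{pmatrix}.$$
Indeed, the difference is $a_f/2$ times the all-ones matrix.

Because the kernel factorizes, the Gram matrix of $(v_{i,A})_A$ is the Kronecker product over $f$ of the matrices on the left. Kronecker products preserve the order on positive semidefinite matrices. Take $w_A=\prod_{f\in A}(3a_f/2)$, and note that $\prod_f(1+a_f/2)\le e^{\tau/4}\le2$. Finally, $\sum_{|A|=r}w_A\le(\sum_f3a_f/2)^r/r!\le\tau^r/r!$. ∎

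*Proof of Theorem 4.3.* Write $\hat D-D_\star=\frac1N\sum_i(\xi_i-b_i)$, where
$$\xi_i=\sum_{A:\pi_{i,A}>0}\Big(\frac{\mathbf 1(A\subseteq O_i)}{\pi_{i,A}}-1\Big)v_{i,A},\qquad b_i=\sum_{A:\pi_{i,A}=0}v_{i,A}.$$
The $\xi_i$ are independent and centered. The coefficient of $v_{i,\emptyset}$ in $\xi_i$ is zero. Every other coefficient has both its absolute value and its second moment bounded by $q^{-|A|}$. Lemma C.1 gives
$$\|\xi_i\|_{\mathcal H}^2\le2(e^{\tau/q^2}-1)\le\frac{4\tau}{q^2},\qquad\mathbb E\|\xi_i\|_{\mathcal H}^2\le2(e^{\tau/q}-1)\le\frac{4\tau}q,$$
$$\|b_i\|_{\mathcal H}^2\le2\sum_{r>d}\frac{\tau^r}{r!}\le\frac{4\tau^{d+1}}{(d+1)!}.$$
Let $L=\ln(2/\delta)\le qN$. By (T3), with probability $1-\delta$,
$$\Big\|\frac1N\sum_i\xi_i\Big\|_{\mathcal H}\le\sqrt{\frac{8\tau L}{qN}}+\frac{4\sqrt\tau L}{3qN}\le5\sqrt{\frac{\tau L}{qN}}.$$
Hence $\|\hat D-D_\star\|_{\mathcal H}^2\le50\tau L/(qN)+8\tau^{d+1}/(d+1)!$, and (7) concludes. ∎

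## Appendix D. Lower bounds

A learner can influence its future objectives by changing the neighbors of a row. We build instances in which this is impossible.

### D.1 Instances with fixed neighbors

Suppose that only the last feature has missing values. Write $x_j^\star=(u_j,y_j)$, and let $I$ be the set of incomplete rows. Assume that $|y_j|\le r$ and $\|u_j\|^2+r^2\le S$ for all $j$, with $4r^2\le h$. Then the rows of $Z$ and of all iterates have squared norm at most $S$.

Call the instance *frozen*, with vector $a\in[-r,r]^K$, if $x_i(\alpha)=(u_i,\langle a,\alpha\rangle)$ for all $i\in I$ at every reachable iterate. In every round, $G_\star$ then equals
$$g(\langle a,\alpha\rangle)-\eta\|\alpha\|^2,\qquad g(y)=\frac1N\sum_{i\in I}\ln D_\star(u_i,y),$$
up to a term that does not depend on $\alpha$.

Let $w_{ij}(y)$ be the normalized kernel weights at $(u_i,y)$, and let $m_i(y)=\sum_jw_{ij}(y)y_j$. By (9), for all real $y$,
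$$g'(y)=\frac1{2hN}\sum_{i\in I}(m_i(y)-y),\qquad-\frac1{2h}\le g''(y)\le0. \tag{11}$$
For $|y|\le r$ we have $1/(eN)\le w_{ij}\le e/N$, and
$$\frac{\partial m_i}{\partial y_j}=w_{ij}\Big(1+\frac{(y_j-m_i)(y-y_j)}{2h}\Big)\ge\frac1{2eN}.$$
Consequently,
$$\frac{\partial g'(y)}{\partial y_j}\ge\frac{|I|}{4ehN^2}\qquad\text{for }|y|\le r. \tag{12}$$

### D.2 Proof of Theorem 4.4

**The instance.** Set $r=\sqrt S/8$ and $b=r/20$. Choose $a\in[-r,r]^K$ with
$$\sum_ka_k=0,\qquad\|a\|^2\ge Kr^2/9,\qquad(K+1)|a_1|\le r.$$
For $K=2$, take $a=(r/3,-r/3)$. For $K\ge3$, take $a_1=0$, then $\lfloor(K-1)/2\rfloor$ pairs $(r,-r)$, and a final zero if needed.

We use $N+1$ features and set any others to zero. Fix $r/N\ge\epsilon_1>\dots>\epsilon_K>0$. There are two kinds of rows.

- The *hubs* $j\le K$ are always complete and have $u_j=\epsilon_j\mathbf 1\in\mathbb R^N$. Their last coordinates are $y_j=a_{j+1}$ for $j<K$, and $y_K=(K+1)a_1$.
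- The *ordinary* rows $j>K$ have $u_j=4r\,e_j$, where $e_j$ is the $j$th basis vector, and $y_j\in[-b,b]$. Each of these $y_j$ is observed independently with probability $q$.

The conditions of Section D.1 on $r$ hold. The family in the theorem consists of the matrices whose ordinary values are all $\pm b$.

In the $u$-coordinates, an ordinary row is at Chebyshev distance $4r-\epsilon_j\ge3r$ from hub $j$, and $4r$ from the other ordinary rows. The corresponding Euclidean distances are at most $5r$ and exactly $4\sqrt2r$. With either distance, the initial imputer selects the hubs and returns their mean, which is $a_1$.

In later rounds, last coordinates differ by at most $2r$. So the neighbors of an incomplete row $i$ are always $z_i$, followed by hubs $1,\dots,K-1$. The instance is frozen with vector $a$.

Let $E$ be the event that at most $3q(N-K)/2$ ordinary values are observed. Markov's inequality gives $\mathbb P(E)\ge1/3$. On $E$, we have $|I|\ge(N-K)/4\ge N/5$. Fix a mask in $E$.

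**Reduction to one variable.** Let $\Psi(y)=g(y)-\eta y^2/\|a\|^2$. By (11), $\Psi$ is concave and
$$-\Psi''\le\frac1{2h}+\frac{18\eta}{Kr^2}\le\Lambda:=\frac{144}{h\kappa}.$$
For $|y|\le r$, we have $|m_i(y)|\le b+erK/N<r/9$. So $\Psi'(r/9)<0<\Psi'(-r/9)$, and $\Psi$ has a global maximizer $y^\circ\in[-r/9,r/9]$. It follows that $\alpha^\circ=\mathbf 1/K+y^\circ a/\|a\|^2$ belongs to $\triangle_K$.

Since $a\perp\mathbf 1$, every $\alpha\in\triangle_K$ satisfies $\|\alpha\|^2\ge1/K+\langle a,\alpha\rangle^2/\|a\|^2$, with equality at $\alpha^\circ$. Let $\bar y=\frac1t\sum_s\langle a,\alpha^s\rangle\in[-r,r]$. Using $\alpha^\circ$ in (3), then concavity, and then a gradient step of size $1/\Lambda$ from $\bar y$, we obtain
$$\mathcal R(t)\ge t\big(\Psi(y^\circ)-\Psi(\bar y)\big)\ge\frac{t\,\Psi'(\bar y)^2}{2\Lambda}.$$

Consider two matrices with the same observed part, and with hidden values $y_j^+\ge y_j^-$ in $[-b,b]$. Let $\Sigma=\sum_{j\in I}(y_j^+-y_j^-)$. With the same internal randomness, the learner produces the same $\bar y$ on both. By (12), $\Psi_+'(\bar y)-\Psi_-'(\bar y)\ge\Sigma/(20ehN)$. One of the two derivatives has at least half this magnitude, so
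$$\max\{\mathcal R^+(t),\mathcal R^-(t)\}\ge c\kappa\,\frac{\Sigma^2}{hN^2}\,t. \tag{13}$$

**Part (a).** Let $L=\ln(2/\delta)$ and $\theta=\sqrt{L/(24qN)}\le1/2$. Under the prior $P_\pm$, the ordinary values are independent. Each equals $b$ with probability $(1\pm\theta)/2$, and $-b$ otherwise. We couple the two experiments with a common mask and common learner randomness.

One observed value contributes Kullback–Leibler divergence $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. On $E$, the total is at most $6qN\theta^2=L/4$. By (T4), the observed values can be coupled to coincide with probability at least $\frac12(\delta/2)^{1/4}$.

Independently, couple the hidden values so that $y_j^+\ge y_j^-$. The number of strict inequalities is binomial with parameters $|I|$ and $\theta$. Its mean is at least $\sqrt{NL/300}\ge1$, because $N\ge120$ and $L\ge\ln200$. By (T5), it is at least half its mean with probability at least $1/2$. In that case $\Sigma\ge b|I|\theta\ge bN\theta/5$.

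By (13), one of the two regrets is therefore at least $c\kappa S\theta^2t/h$ with probability at least
$$\tfrac13\cdot\tfrac12(\delta/2)^{1/4}\cdot\tfrac12>2\delta,$$
where we used $\delta\le1/100$. Under one of the priors, the regret is this large with probability greater than $\delta$. The same then holds for some fixed matrix in the support of that prior.

**Part (b).** Let all ordinary values equal $b$, and call this matrix "$+$". Since $a_1=0$, the matrix $Z$ has the same observed part and has hidden values $0$. Call it "$-$". If $Z$ were the complete matrix, Corollary 4.1 would give $\mathcal R^-(t)\le C^{\rm AH}\sqrt t$. On $E$ we have $\Sigma\ge bN/5$, so (13) forces $\mathcal R^+(t)\ge c\kappa St/h$ for all large $t$. ∎

### D.3 Proof of Theorem 4.5

Take $\mu=0$. Let $J$ be the number of maskable entries: $J=NF$ under MCAR and MNAR, and $J=N(F-1)$ under MAR with one always-observed feature. Use the constant masking probability $1/J$ under MCAR and MAR, and $p_f=\sqrt3/J$ under MNAR. In each case, maskable entries are missing independently with marginal probability $1/J$. Exactly one entry is missing with probability at least $1/e$.

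Fix such a mask, with the missing entry in row $i$, and relabel its feature as the last. This mask has probability at least $1/(eJ)$, and probability at most $\sqrt3/J$ given $X^\star$. Conditioning on it therefore multiplies the probability of any event about $X^\star$ by at most $\sqrt3e<5$.

Consider the events
$$E_1=\Big\{\min_{j\ne i}\|u_i-u_j\|_\infty>2\max_{j\ne i}|y_j|\Big\},\qquad E_2=\{\text{all entries of }X^\star\text{ lie in }[-r,r]\}.$$
The Gaussian probability of $E_1$ does not depend on $\sigma$ and tends to $1$ as $F\to\infty$. Choose $F$ so that it is at least $0.995$. Next choose $r>0$ with $Fr^2\le S$, $4r^2\le h$ and $r^2<\eta h/K$. Finally choose $\sigma$ so that $E_2$ has Gaussian probability at least $0.995$. Given the mask, $E=E_1\cap E_2$ has probability at least $0.95$.

On $E$, Assumption 3.1 and the conditions of Section D.1 hold. The neighbors of row $i$ are always $z_i$, followed by the other rows in order of $\|u_i-u_j\|_\infty$. So the instance is frozen. The number $a_1$ is a mean of $K\ge2$ observed entries and $a_2$ is a single observed entry, so $a_1\ne a_2$ almost surely.

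Since $\eta>0$, the objective has a unique maximizer $\alpha^\star$. All its coordinates are positive. Otherwise, moving mass from its largest coordinate to a zero coordinate would have derivative at least $2\eta/K-2r^2/h>0$, by (11). Hence
$$(a_1-a_2)\,g'(\langle a,\alpha^\star\rangle)=2\eta(\alpha_1^\star-\alpha_2^\star).$$
By (12), for a given $X$, each point of $\triangle_K$ solves this equation for at most one hidden value $y_i\in[-r,r]$. That value has a density given $X$. So the measure $\mathbb P(E,\ \alpha^\star\in\cdot\mid X)$ almost surely has no atoms.

The simplex is compact, so the largest mass that this measure gives to a ball of radius $\rho$ tends to $0$ with $\rho$. By dominated convergence, some $\rho>0$ makes the expectation of that largest mass at most $0.05$, for each of the finitely many masks considered. This $\rho$ depends on neither the learner nor $t$.

The average $\bar\alpha=\frac1t\sum_s\alpha^s$ is a function of $X$ and of independent randomness. With probability at least $0.9/e>1/4$, exactly one entry is missing, $E$ holds, and $\|\bar\alpha-\alpha^\star\|>\rho$. Strong concavity then gives
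$$\mathcal R(t)\ge\eta\sum_{s\le t}\|\alpha^s-\alpha^\star\|^2\ge\eta t\|\bar\alpha-\alpha^\star\|^2\ge\eta\rho^2t.\qquad∎$$

## Appendix E. Technical lemmas

**(T1)** Bernstein's inequality [13, Theorem 2.8.2]. Let the $Y_j$ be independent, with sub-exponential norms bounded by an absolute constant. For fixed weights $w_j$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_jw_j(Y_j-\mathbb EY_j)\Big|\le C\big(\|w\|_2\sqrt u+\|w\|_\infty u\big).$$

**(T2)** Gaussian concentration [13, Theorem 5.2.2]. A $\Lambda$-Lipschitz function of a standard Gaussian vector is within $C\Lambda\sqrt u$ of its mean with probability at least $1-2e^{-u}$.

**(T3)** Bernstein's inequality in Hilbert space, a consequence of [14, Theorem 3.4]. Let $\xi_1,\dots,\xi_N$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le U$ and $\mathbb E\|\xi_i\|^2\le V$. With probability at least $1-2e^{-u}$,
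$$\Big\|\frac1N\sum_i\xi_i\Big\|\le\sqrt{\frac{2Vu}N}+\frac{2Uu}{3N}.$$

**(T4)** The Bretagnolle–Huber inequality [15, Lemma 2.6]. Two laws satisfy $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. A maximal coupling makes them coincide with at least this probability.

**(T5)** The binomial median [16]. A binomial variable $Y$ satisfies $\mathbb P(Y\ge\lfloor\mathbb EY\rfloor)\ge1/2$.
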